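# Privacy Limits of State Decomposition in Exact Finite-Word Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** State decomposition protects the initial values in average consensus by means of a hidden sub-state and secret real-valued initial weights. We determine how much of this protection survives when the real numbers are replaced by fractions of $W$-bit integers. The private values are uniform $n$-bit integers, $3n\le W\le 2^n$, and the eavesdropper knows the later edge weights but none of the initial weights. We assume exact arithmetic, a first update that does not overwrite the hidden sub-state, and initial internal weights that either are chosen without reference to the private value or have terminating expansions. As $n\to\infty$, every such implementation leaks asymptotically at least $\log_2(1/\rho(n/\log_2W))$ bits about every node, where $\rho$ is Dickman's function. Thus words of $O(n)$ bits disclose almost the entire value, words of $n^A$ bits disclose at least a $1/A$ fraction of it, and bounded leakage requires exponentially long words. On every connected network of $M$ nodes, a construction matches the bound up to a factor $M/(M-1)$ and an additive $(\log_2M)/(M-1)$. If any one of the three assumptions is dropped, $3n$-bit words give asymptotically optimal privacy.

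## I. Introduction

Average consensus is a basic tool of distributed estimation, control and optimization. Its standard form makes every node announce its value, and many modifications have been proposed to avoid this disclosure. Differential privacy gives strong protection but is incompatible with convergence to the exact average [2]. Correlated noise [3] and additive masks shared between neighbors [4] retain the exact average.

Wang [1] introduced a different approach, state decomposition. Each node transmits one sub-state and hides another, and the coupling weights of the first iteration are arbitrary real numbers. An eavesdropper that misses one initial edge weight at a node cannot even bound that node's value, since other weights would explain the same messages with another value. The approach has since been extended to directed graphs [5], dynamic consensus [6] and larger local networks [7], [8].

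Known limits on private averaging concern topology and collusion. For example, a node cannot be protected when all its neighbors collude [9], and information-theoretic bounds are given in [10]. It is also known that guarantees over the reals can fail in discrete arithmetic. Examples occur in secret sharing [11], in floating-point differential privacy [12], and in recent lattice attacks on decentralized aggregation [13]. It is cryptographic folklore that multiplying by a secret integer leaks through factorization. However, these observations do not say how well the *best* distribution of splits and weights can do. To our knowledge, no lower bound on the word length of state decomposition has been available.

In this paper, we prove such a bound and show that it is asymptotically attained in large networks. The bound applies to exact implementations satisfying conditions (C1)–(C3) below, against an eavesdropper that knows the edge weights after the first iteration. It holds for all distributions of splits and weights, even when every initial weight is secret. The reason is that a $W$-bit multiplier can conceal only about $W$ different primes. Privacy is therefore governed by the density of integers without large prime factors. The theorems of [1] concern real weights and are not contradicted. Our results show how far they can be carried over to finite words.

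## II. Background

Throughout, $\log$ has base 2 and $p$ denotes a prime.

### A. State Decomposition

Fix a connected undirected graph with $M\ge2$ nodes, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Let $0<\varepsilon\le1/(\Delta+1)$. In [1], node $i$ splits its value $X_i$ so that $x_i^\alpha[0]+x_i^\beta[0]=2X_i$, transmits only $x_i^\alpha$, and runs

$$
\begin{aligned}
x_i^\alpha[k+1]&=x_i^\alpha[k]+\varepsilon\sum_{l\in\mathcal N_i}a_{il}[k]\big(x_l^\alpha[k]-x_i^\alpha[k]\big)+\varepsilon a_{i,\alpha\beta}[k]\big(x_i^\beta[k]-x_i^\alpha[k]\big),\\
x_i^\beta[k+1]&=x_i^\beta[k]-\varepsilon a_{i,\alpha\beta}[k]\big(x_i^\beta[k]-x_i^\alpha[k]\big).
\end{aligned}\tag{1}
$$

The edge weights are symmetric. All weights are unrestricted at $k=0$ and lie in $[\eta,1)$ afterwards, for some $\eta>0$. Every sub-state then converges to $S/M$, where $S=\sum_iX_i$ [1, Theorem 1].

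We take the $X_i$ independent and uniform on $\{1,\dots,N\}$, with $N=2^n$.

**Definition 1.** An implementation has *word length* $W$ if all $x_i^\alpha[0]$, $\varepsilon a_{il}[0]$ and $\varepsilon a_{i,\alpha\beta}[0]$ are fractions whose numerators and denominators have absolute value at most $2^W$. It is *regular* if the following hold at every node $i$:

- **(C1)** Update (1) is evaluated without rounding.
- **(C2)** $\varepsilon a_{i,\alpha\beta}[0]\ne1$, so the first update does not simply overwrite $x_i^\beta$ with $x_i^\alpha[0]$.
- **(C3)** Either $a_{i,\alpha\beta}[0]$ is conditionally independent of $X_i$ given the first messages $Z=(x_l^\alpha[0])_l$, or $\varepsilon a_{i,\alpha\beta}[0]$ always has a terminating decimal expansion.

Terminating decimals include all binary fixed-point and floating-point numbers. The splits may depend on the private values in any way.

### B. Attack Model

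The eavesdropper knows the graph and the implementation, including its probability distributions, and has unlimited computing power. Its view $\mathcal V$ consists of all messages $x_i^\alpha[k]$ and the edge weights $a_{il}[k]$ for $k\ge1$. It is given no internal weight and no weight at $k=0$. Hence it satisfies the hypothesis of [1, Theorem 3] at every node.

**Definition 2.** The *leakage* of node $j$ is the mutual information $I(X_j;\mathcal V)$, in bits.

Since the messages converge to $S/M$, the leakage is always at least $I(X_j;S)$.

### C. Smooth Numbers

A nonzero integer is *$z$-smooth* if it has no prime factor above $z$. Let $\Psi(L,z)$ count the positive $z$-smooth integers up to $L$. We use the following classical facts [14]–[16].

- **(F1)** Dickman's function $\rho$ is continuous, positive and nonincreasing, and equals 1 on $[0,1]$. It satisfies $u\rho(u)=\int_{u-1}^u\rho$ for $u\ge1$, and $\log(1/\rho(u))\sim u\log u$ as $u\to\infty$.
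- **(F2)** For fixed $u$, $\Psi(L,L^{1/u})\sim\rho(u)L$ as $L\to\infty$. As $u\to\infty$, $\Psi(L,L^{1/u})\ge Lu^{-(1+o(1))u}$ uniformly in $L\ge1$ [15, Theorem 3.1].
- **(F3)** With $\Lambda$ the von Mangoldt function,
$$\sum_{d\le w}\frac{\Lambda(d)}d=\ln w+O(1),\qquad\sum_{p\le w}\frac1p=\ln\ln w+O(1),\qquad\sum_{p^k>w,\;k\ge2}\frac{\ln p}{p^k}=O(w^{-1/2}).$$
Moreover, $\prod_{p\le w}p\le4^w$, and the $y$-th prime is $O(y\log y)$.
- **(F4)** A nonzero integer with at most $B$ bits has at most $2^{O(B/\log B)}$ divisors.

We assume $3n\le W\le2^n$ and write

$$s=\frac n{\log W},\qquad\lambda=\log\frac1{\rho(s)}.$$

Asymptotic statements refer to $n\to\infty$ on a fixed graph and are uniform in $W$.

## III. Limits of Privacy Preservation

### A. Lower Bound

The attack rests on the fact that the first update multiplies the distance between $X_j$ and its first message by a secret fraction.

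*Inference Mechanism:* Add the two lines of (1) and sum over $k\ge1$. Convergence gives

$$x_j^\beta[1]=\frac{2S}M-x_j^\alpha[1]-\varepsilon\sum_{k\ge1}\sum_{l\in\mathcal N_j}a_{jl}[k]\big(x_l^\alpha[k]-x_j^\alpha[k]\big),\tag{2}$$

so $\mathcal V$ determines $x_j^\beta[1]$. Write $x_j^\alpha[0]=r/q$ in lowest terms, with $q\ge1$, and put

$$t_x=qx-r,\qquad t=t_{X_j},\qquad c=1-\varepsilon a_{j,\alpha\beta}[0]\ne0.$$

By (1), $x_j^\beta[1]-x_j^\alpha[0]=2c\,(X_j-x_j^\alpha[0])$. The eavesdropper therefore knows the product $v=ct$. It lists the values $x$ for which $t_x$ has plausible prime factors.

**Lemma 1.** In a regular implementation, for each $\theta\in(0,1)$ the view determines a set $\mathcal P$ of at most $5W/\theta$ primes with the following property. Conditionally on any $(X_j,Z)$ with $t\ne0$, each prime factor of $t$ lies outside $\mathcal P$ with probability at most $\theta$.

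*Proof:* If $v=0$, take $\mathcal P$ empty. Otherwise, put into $\mathcal P$ the primes dividing the numerator of $v$. The numerator of $c$ is at most $2^{W+1}$ in absolute value and $|t|\le2^{W+n+1}$, so there are at most $4W$ such primes. A prime factor of $t$ is missed only if it divides the denominator of $c$.

For terminating decimals, it suffices to add 2 and 5. In the other case of (C3), add every prime that divides the denominator of $c$ with probability at least $\theta$ given $Z$. That denominator has at most $W$ prime factors, so at most $W/\theta$ primes are added. Conditional independence gives the claim. ∎

We next count smooth terms in an arbitrary progression. Let $F_z(L)$ be the largest possible number of integers $x$ in a half-open interval of length $L$ for which $qx-r$ is $z$-smooth. The maximum is over all such intervals and all coprime $q\ge1$ and $r$. The proof follows Hildebrand's use of Chebyshev's identity [17], together with Erdős's device of deleting one term for each prime.

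**Lemma 2.** Fix $\kappa\in(0,1/3)$ and let $b=1+3\kappa$. For all sufficiently large $z$ and all $L=z^u$ with $u\ge\kappa$,

$$F_z(L)\le L\Big(\rho(u/b)+\frac8\kappa z^{-\kappa}\Big).$$

*Proof:* Put $g(u)=\rho(u/b)$, $C=8/\kappa$ and $G=g+Cz^{-\kappa}$. For $u\le b$, the claim follows from $F_z(L)\le L+1$. Let $u>b$, and assume inductively that the claim holds for lengths between $z^\kappa$ and $L/2$.

Take the smooth terms of an extremal progression. For each $p\le z$, delete one in which the exponent of $p$ is largest. Also delete those of absolute value below $Lz^{-\kappa}$. At most $z+2Lz^{-\kappa}\le3Lz^{-\kappa}$ terms are deleted.

A prime power $d$ dividing a surviving term also divides a deleted term. Since $d$ is coprime to $q$, it divides the difference of their indices, so $d<L$. The terms divisible by $d$, after division by $d$, form a progression of the same kind on an interval of length $L/d$. Summing the identity $\ln|m|=\sum_{d\mid m}\Lambda(d)$ over the survivors therefore gives

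$$\big(F_z(L)-3Lz^{-\kappa}\big)(u-\kappa)\ln z\le\sum_{d=p^k<L,\;p\le z}\Lambda(d)F_z(L/d).\tag{3}$$

For $d>z$ we have $k\ge2$ and $F_z(L/d)\le2L/d$. By (F3), these terms total $O(Lz^{-1/2})$, which is at most $Lz^{-\kappa}\ln z$ for large $z$.

For $d\le z$, the induction hypothesis applies. The function $w\mapsto G(u-w)$ is positive and nondecreasing. Partial summation with (F3) gives, for an absolute constant $C_0$,

$$\sum_{d\le z}\frac{\Lambda(d)}dG\Big(u-\frac{\ln d}{\ln z}\Big)\le\ln z\int_0^1G(u-w)\,dw+C_0G(u-1)\le\ln z\int_0^{1+\kappa}G(u-w)\,dw,$$

provided $\kappa\ln z\ge C_0$. By (F1), $\int_0^bg(u-w)\,dw=ug(u)$. Since $g$ is nonincreasing, it follows that $\int_0^{1+\kappa}g(u-w)\,dw\le(u-\kappa)g(u)$. Substituting into (3) and using $u-\kappa\ge1+2\kappa$, we obtain

$$\frac{F_z(L)}L\le g(u)+\Big(4+C\,\frac{1+\kappa}{1+2\kappa}\Big)z^{-\kappa}\le G(u).\qquad∎$$

**Theorem 1.** In every regular implementation of word length $W$, every node $j$ satisfies

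$$I(X_j;\mathcal V)\ge\lambda-o(1+\lambda).$$

*Proof:* Suppose the view determines a list of at most $\phi N$ values that contains $X_j$ with probability $\pi$. If $X_j$ were independent of $\mathcal V$, this probability would be at most $\phi$. Data processing for relative entropy gives

$$I(X_j;\mathcal V)\ge\pi\log(1/\phi)-h(\pi),\tag{4}$$

where $h$ is the binary entropy. We construct such a list. By passing to subsequences, it suffices to treat two cases.

*Case 1: $s<\log n$, and $s$ tends to a limit in $[1,\infty]$.* Fix $\kappa$ and $b$ as in Lemma 2. Set $\theta=W^{-2\kappa}$, $J=\lceil W^\kappa\rceil$ and $z=W^b$. We claim that

$$I(X_j;\mathcal V)\ge(1-o(1))\log\frac1{\rho(s/b^2)}-o(1).\tag{5}$$

If $z>N$, then $\rho(s/b^2)=1$ and (5) is trivial. So assume $z\le N$.

List $x$ if $t_x\ne0$ and its $J$ smallest distinct prime factors lie in $\mathcal P$. If it has fewer than $J$, require this of all of them. By Lemma 1, $\pi\ge1-J\theta-1/N=1-o(1)$. Every listed term belongs to one of three classes:

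1. It has a prime factor in $\mathcal P$ above $z$. There are at most $|\mathcal P|\cdot2N/z\le10NW^{-\kappa}$ such terms.
2. It has at least $J$ distinct prime factors up to $z$. There are at most $J^{-1}\sum_{p\le z}2N/p=O(NW^{-\kappa}\log n)$ such terms.
3. It is $z$-smooth. By Lemma 2, there are at most $N\rho(s/b^2)+O_\kappa(NW^{-\kappa})$ such terms.

Here $W>2^{n/\log n}$, whereas $\rho(s/b^2)\ge\rho(\log n)=2^{-O(\log n\log\log n)}$. Thus we may take $\phi=(1+o(1))\rho(s/b^2)$, and (4) gives (5).

Now let $\kappa\to0$. The theorem follows from the continuity of $\rho$ if $s$ has a finite limit, and from the asymptotic formula in (F1) otherwise.

*Case 2: $s\ge\log n$.* Fix $\delta\in(0,1/4)$, and set $\theta=\delta^2$ and $D=N^{1-\delta}$. Call a positive integer a $\mathcal P$-number if all its prime factors lie in $\mathcal P$. List $x$ if $t_x\ne0$ and $t_x$ is divisible by a $\mathcal P$-number that is at least $D$.

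The $t_x$ are distinct integers, so at most $2N^{1-\delta/2}+1$ of them satisfy $|t_x|<N^{1-\delta/2}$. The split may depend on $X_j$, so these values may carry substantial probability, and they must be accounted for separately. We first bound the list, and then treat all sizes of $t$ together.

Let $y=\lfloor5W/\theta\rfloor$, and let $z$ be the $y$-th prime. Then $z\ge W$ and $\log z=(1+o(1))\log W$. Define $\sigma$ by $z^{1-\sigma}=s^{1-\delta}$. Since $1<s\le n\le z$, we have $\delta\le\sigma<1$. Following Rankin's method, put

$$E=\prod_{p\le z}(1-p^{-\sigma})^{-1}\ \ge\sum_{\mathcal P\text{-numbers }d}d^{-\sigma}.$$

Convexity gives $p^{1-\sigma}\le1+z^{1-\sigma}\log p/\log z$. Hence, by (F3),

$$\log E=O_\delta\Big(\sum_{p\le z}p^{-\sigma}\Big)=O_\delta(\log\log z+s)=O_\delta(s).$$

Let $1<D'\le L$. A term divisible by a $\mathcal P$-number that is at least $D'$ is divisible by one, say $d$, with $d\ge D'>d/p$ for some prime $p\mid d$. There are at most $yD'^{\sigma}E$ such $d$, and their reciprocals sum to at most $D'^{\sigma-1}E$. Among at most $L$ consecutive terms, each $d$ divides at most $L/d+1$. The number of those terms having such a divisor is therefore at most

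$$(L/D'+y)\,D'^{\sigma}E.\tag{6}$$

For large $n$ we have $y\le N^\delta$. With $L=N$ and $D'=D$, the list has at most $2ND^{\sigma-1}E$ elements.

We now enlarge the list to cover small terms. Put $\phi_0=D^{\sigma-1}$. Add all $x$ with $|t_x|\le2\phi_0N$, which contributes at most $5\phi_0N$ values. For each power of two $L$ with $2\phi_0N<L\le2N^{1-\delta/2}$, add all $x$ such that $L/2<|t_x|\le L$ and $t_x$ is divisible by a $\mathcal P$-number that is at least $D_L=(L/2)^{1-\delta}$. These indices lie among at most $3L$ consecutive integers.

Since $\phi_0N\ge N^\delta$, we have $y\le L^\delta$ for large $n$. Thus (6) bounds the contribution of $L$ by

$$O\big(L^{\delta+(1-\delta)\sigma}E\big).$$

The exponent is at least $\delta$, so these bounds sum geometrically to $O_\delta(N^{\delta+(1-\delta)\sigma}E)=O_\delta(\phi_0NE)$. For the enlarged list we may therefore take $\phi=O_\delta(\phi_0E)$, and

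$$\log(1/\phi)\ge(1-\delta)^2\frac{n\log s}{\log z}-O_\delta(s)=\big((1-\delta)^2-o(1)\big)s\log s.$$

It remains to bound $\pi$. Condition on $(X_j,Z)$. If $|t|\le2\phi_0N$, then $X_j$ is listed. Otherwise, by Lemma 1, the logarithm of the part of $|t|$ composed of primes outside $\mathcal P$ has expectation at most $\theta\log|t|$. By Markov's inequality, with probability at least $1-2\delta$, the term $t$ is divisible by a $\mathcal P$-number that is at least $|t|^{1-\delta/2}$.

If $|t|\ge N^{1-\delta/2}$, this divisor is at least $D$. If not, it is at least $D_L$ for the power of two with $L/2<|t|\le L$. In both cases $X_j$ is listed, so $\pi\ge1-2\delta$. Apply (4), use $\lambda\sim s\log s$, and let $\delta\to0$. ∎

**Remark 1.** If $W=n^{A+o(1)}$ with fixed $A\ge1$, then $\lambda=(1+o(1))\,n/A$. In particular, $W=O(n)$ leaves only $o(n)$ bits of $X_j$ hidden. Bounded leakage forces bounded $s$, that is, $W=2^{\Omega(n)}$.

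For short words with terminating expansions, a fixed number of additional secret iterations does not help.

**Theorem 2.** Assume (C1) and (C2), and let the eavesdropper know the edge weights only for $k\ge T$. Suppose all $x_i^\alpha[0]$, and all $\varepsilon a_{il}[k]$ and $\varepsilon a_{i,\alpha\beta}[k]$ with $k<T$, are terminating decimals with numerators and denominators bounded by $2^W$. Then every node leaks at least $n-O(T^2W/\log W)$ bits.

*Proof:* Formula (2), started at time $T$, yields $x_j^\beta[T]$. By (1), all sub-states up to time $T$ are multiples of $10^{-(T+1)W}$ of size $2^{O(TW)}$. Also,

$$x_j^\beta[k+1]-x_j^\alpha[k]=(1-\varepsilon a_{j,\alpha\beta}[k])\big(x_j^\beta[k]-x_j^\alpha[k]\big),$$

and the first factor on the right is a nonzero multiple of $10^{-W}$.

Consider a candidate for $x_j^\beta[k+1]$ that obeys these bounds. If the left side vanishes, then $x_j^\beta[k]=x_j^\alpha[k]$. Otherwise, $10^{(T+1)W}(x_j^\beta[k]-x_j^\alpha[k])$ divides a known nonzero integer of $O(TW)$ bits. By (F4), there are at most $2^{O(TW/\log W)}$ possibilities. After $T$ backward steps, at most $2^{O(T^2W/\log W)}$ candidates for $X_j$ remain, and the true value is among them. ∎

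### B. A Matching Construction

We first choose edge weights that act as the additive masks of [4].

*Edge Mechanism:* Fix a spanning tree. For each tree edge $e=(i,l)$, its endpoints share an independent $R_e$, uniform on $\{1,\dots,N^2\}$, and set

$$\varepsilon a_{il}[0]=\frac{2R_e}{x_l^\alpha[0]-x_i^\alpha[0]}.$$

This weight is set to zero if the denominator vanishes. All other edge weights at $k=0$ are zero. All weights at $k\ge1$ equal $1/2$.

Write $Y_i=(x_i^\alpha[0],x_i^\beta[1])$ and $Y=(Y_i)_i$. Note that $Y$ does not depend on the edge weights.

**Lemma 3.** Suppose the first messages are pairwise distinct with probability $1-O(1/N)$. Under the *Edge Mechanism*,

$$I(X_j;\mathcal V)\le I(X_j;Y,S)+o(1).$$

*Proof:* Whether two first messages coincide is determined by $Y$, and this event contributes $O(n/N)$ to $I(X_j;\mathcal V\mid Y,S)$.

Otherwise, let $S_e$ be the sum of the private values on the side of the tree edge $e=(i,l)$ that contains $i$. The sub-states on that side sum to $2(S_e+R_e)$ at time 1. Hence $Y$, $S$ and the numbers $S_e+R_e$ determine all sub-states at time 1, and thus $\mathcal V$. Each $S_e+R_e$ takes at most $N^2+MN$ values. Given $Y$ and all private values, these numbers are independent and uniform on $N^2$ values each. They therefore carry at most $(M-1)\log(1+M/N)=o(1)$ further bits. ∎

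Theorem 1 suggests making the distance from $X_i$ to its first message smooth, and then concealing its small prime factors. For the latter we use a box of random exponents, the standard construction of an almost invariant set under multiplication.

*Smooth Decomposition Mechanism:* Let $K=\lceil(\log W)^3\rceil$ and $z=W/(2K)$. Each node independently draws $U$ uniformly from the positive $z$-smooth integers up to $KN$. It also draws independent exponents $G_p$, uniform on $\{0,\dots,K-1\}$, and sets

$$x_i^\alpha[0]=X_i-U,\qquad x_i^\beta[0]=X_i+U,\qquad1-\varepsilon a_{i,\alpha\beta}[0]=c=\prod_{p\le z}p^{G_p}.$$

**Theorem 3.** For large $n$, these two mechanisms form a regular implementation of word length $W$ in which every node $j$ satisfies

$$I(X_j;\mathcal V)\le\frac{M\lambda+\log M}{M-1}+o(1+\lambda).$$

*Proof:* By (F3), $1\le c\le4^{Kz}=2^W$. All other numerators and denominators are at most $N^3\le2^W$ for large $n$. Conditions (C1)–(C3) hold by construction.

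We first bound $\ell=I(X_i;Y_i)$. Put $\alpha=X_i-U$ and $v=cU$. Then $Y_i$ is equivalent to $(\alpha,v)$, and $(U,v)$ is independent of $X_i$. Hence

$$\ell=H(\alpha\mid v)-H(U\mid v)\le\log\frac{(K+1)N}{\Psi(KN,z)}+I(U;v).\tag{7}$$

We have $\log(KN)/\log z=(1+o(1))s$. Along any subsequence on which $s$ converges in $[1,\infty]$, (F1) and (F2) bound the first term of (7) by $\lambda+o(1+\lambda)$. The bound therefore holds uniformly.

For the second term, let $\nu_p$ be the exponent of $p$ in $U$, and put $Q_p=\lfloor(\nu_p+G_p)/K\rfloor$. The remainder of $\nu_p+G_p$ modulo $K$ is uniform. Thus $\mathbb EQ_p=\mathbb E\nu_p/K$ and $H(\nu_p+G_p)\le\log K+H(Q_p)$. Since $H(v\mid U)=\sum_{p\le z}\log K$, we get $I(U;v)\le\sum_{p\le z}H(Q_p)$.

Comparison with the geometric distribution of ratio $1/W$ gives $H(Q_p)\le\mathbb EQ_p\log W+2/W$. Also, $\sum_p\nu_p\le\log(KN)\le2n$. Therefore

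$$I(U;v)\le\frac{2n\log W}K+\frac1K\le\frac{2s}{\log W}+o(1)=o(1+\lambda),$$

and so $\ell\le\lambda+o(1+\lambda)$.

It remains to account for $S$. We use the monotonicity of entropy increments from [18]. The pairs $(X_i,Y_i)$ are independent and identically distributed. With $H_k=H(X_1+\dots+X_k\mid Y)$, this gives

$$H_k-H_{k-1}=I(X_1;X_1+\dots+X_k\mid Y),$$

which is nonincreasing in $k$ by data processing. Since $H_1=n-\ell$ and $H_M\le n+\log M$,

$$I(X_j;Y,S)=\ell+H_M-H_{M-1}\le\ell+\frac{\ell+\log M}{M-1}.$$

Finally, the first messages are independent, and each takes any given value with probability at most $1/N$. Lemma 3 completes the proof. ∎

### C. Necessity of the Conditions

**Theorem 4.** If any one of (C1)–(C3) is dropped, there is an implementation of word length $3n$ that converges to the exact average and satisfies $I(X_j;\mathcal V)=I(X_j;S)+o(1)$ for every $j$.

*Proof:* Use the *Edge Mechanism*. In each design below, the first messages are distinct constants and the nodes act independently. Hence

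$$I(X_j;Y,S)\le I(X_j;S)+\sum_iI(X_i;Y_i).$$

By Lemma 3, it suffices to make each $I(X_i;Y_i)$ tend to zero.

*Without (C2):* Take $x_i^\alpha[0]=-i$ and $\varepsilon a_{i,\alpha\beta}[0]=1$. Then $Y_i=(-i,-i)$ is constant.

*Without (C3):* Take $x_i^\alpha[0]=-i$ and $1-\varepsilon a_{i,\alpha\beta}[0]=1/(X_i+i)$. Then $Y_i=(-i,2-i)$ is constant.

*Without (C1):* Take $x_i^\alpha[0]=-iN^2$, and draw $\varepsilon a_{i,\alpha\beta}[0]$ uniformly from the multiples of $N^{-3}$ in $[0,1)$. At $k=0$ only, round the internal transfer down to an integer in both lines of (1). This preserves the sum of the sub-states, so convergence and Lemma 3 are unaffected.

Put $m=2(X_i+iN^2)$. Given $X_i$, the difference $x_i^\beta[1]-x_i^\alpha[0]$ lies in $\{1,\dots,m\}$ and takes each value with probability at most $1/m+N^{-3}$. Thus

$$I(X_i;Y_i)\le\log\big(m_{\max}(1/m_{\min}+N^{-3})\big)=O(1/N).\qquad∎$$

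**Remark 2.** The first two designs reduce the protocol to additive masking. The third keeps the random internal weights of [1]. It shows that one rounding operation per node can reduce the required word length from exponential to linear, with no error in the consensus value.

## IV. Numerical Comparison with Existing Results

We illustrate the attack with an example that can be checked by hand. Let $n=16$ and $\varepsilon=1/4$. Take the initial weights from $[-20,20]$, the range used in the simulations of [1], on a grid of spacing $2^{-10}$. Suppose

$$X_j=28664,\qquad x_j^\alpha[0]=-1357,\qquad a_{j,\alpha\beta}[0]=-3823/1024.$$

Then $c=7919/4096$, and the eavesdropper obtains

$$(4096c)(X_j+1357)=237736299=3\cdot7919\cdot10007.$$

It knows that $4096c$ is an integer not exceeding $24576$. Of the $65536$ possible values, only $8650$, $22400$ and $28664$ remain. This conclusion does not depend on how many secret edges node $j$ has.

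The table lists the asymptotic consequences of Theorems 1 and 3 for regular implementations. Each entry is a lower bound on every network, and is approached by the construction as $M$ grows.

| Word length $W$ | Leakage per node |
|---|---|
| $Cn$, $C\ge3$ | $(1-o(1))\,n$ bits |
| $n^2$ | $(1/2+o(1))\,n$ bits |
| $n^{10}$ | $(1/10+o(1))\,n$ bits |
| $2^{n/3}$ | $\log(1/\rho(3))\approx4.36$ bits |
| $2^{n/2}$ | $\log(1/(1-\ln2))\approx1.70$ bits |

In comparison, additive masking with $3n$-bit words reveals only $o(1)$ bits about a node beyond what the average itself reveals.

## V. Conclusions

In this paper, we determined the trade-off between word length and privacy for regular implementations of state decomposition, against an eavesdropper that knows the edge weights after the first iteration. The trade-off is given by Dickman's function, up to terms that vanish in large networks. Within this class, no choice of distributions achieves bounded leakage with subexponential words, whereas overwriting the hidden sub-state or rounding once does so with linear words. We have not determined the exact optimum for a fixed small network, or the optimum when the edge weights stay secret at every iteration.

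## References

[1] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, 2019; arXiv:1902.09576.

[2] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, 2017.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, 2017.

[4] N. Gupta, J. Katz, and N. Chopra, "Privacy in distributed average consensus," *IFAC-PapersOnLine*, 2017.

[5] X. Chen et al., "Privacy-preserving push-sum average consensus via state decomposition," arXiv:2009.12029.

[6] K. Zhang et al., "Privacy-preserving dynamic average consensus via state decomposition: Case study on multi-robot formation control," arXiv:2008.03182.

[7] Y. Wang, J. Lu, W. X. Zheng, and K. Shi, "Privacy-preserving consensus for multi-agent systems via node decomposition strategy," *IEEE Trans. Circuits Syst. I*, 2021.

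[8] G. Ramos, A. P. Aguiar, S. Kar, and S. Pequito, "Distributed design of deterministic discrete-time privacy preserving average consensus for multi-agent systems through network augmentation," arXiv:2112.09914.

[9] F. Ye, X. Cao, M.-Y. Chow, and L. Cai, "Privacy-preserving average consensus: Fundamental analysis and a generic framework design," *IEEE Trans. Inf. Theory*, 2024.

[10] Q. Li et al., "Privacy-preserving distributed processing: Metrics, bounds, and algorithms," arXiv:2009.01098.

[11] B. Chor and E. Kushilevitz, "Secret sharing over infinite domains," *J. Cryptology*, 1993.

[12] I. Mironov, "On significance of the least significant bits for differential privacy," *Proc. ACM CCS*, 2012.

[13] W. Yu, C. Ji, J. Bjerva, and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," arXiv:2609.08476.

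[14] A. Hildebrand and G. Tenenbaum, "Integers without large prime factors," *J. Théor. Nombres Bordeaux*, 1993.

[15] E. R. Canfield, P. Erdős, and C. Pomerance, "On a problem of Oppenheim concerning 'factorisatio numerorum'," *J. Number Theory*, 1983.

[16] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press, Chapters XVIII and XXII.

[17] A. Hildebrand, "Integers free of large prime divisors in short intervals," *Quart. J. Math.*, 1985.

[18] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.
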